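\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\X}{\mathbf{X}}
\newcommand{\pto}{\underset{p}{\to}}

\begin{document}

\begin{center}
{\LARGE A Short Proof of Consistency for the Jackknife Value Estimator
of an Individualized Treatment Rule}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
\cite{jiang2020} state that the jackknife (leave-one-out) estimator of the
value of a learned treatment rule is consistent under a stability assumption
and a moment assumption. This report gives a short, self-contained proof. The
usual argument expands the second moment of the estimation error. Here that
argument also needs a truncation, because the weighted outcomes can have
infinite variance. We instead bound $E[D\tanh D]$, where $D$ is the error of
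the numerator, by removing one patient from the study. The proof has no
truncation and no covariance calculation, and it needs only first moments. We
also give examples that settle how the target and the stability assumption of
the theorem have to be read.
\end{abstract}

\section{Introduction}\label{sec:intro}

Precision medicine uses a patient's characteristics to choose that patient's
treatment. The choice is encoded in an individualized treatment rule, and the
merit of a rule is its value, the mean outcome in a population treated
according to it \citep{qian2011}. When a rule is learned from a small study,
the same patients must usually serve both to fit it and to evaluate it.

A concrete case is the knee osteoarthritis trial discussed by
\cite{jiang2020}. Each participant is set aside in turn, a rule is fitted to
the others, and the omitted participant is used to score that rule. Theorem~3.1
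of that report asserts that the resulting jackknife estimator is consistent.
The difficulty is that the scores are dependent, since each patient helps to
train the rule on which every other patient is scored.

Our proof rests on three observations. By symmetry, the average score can be
replaced by the first patient's score when it is multiplied by a function of
the estimation error and integrated. By stability, the estimation error hardly
depends on the first patient. Finally, the first patient's centered score has
mean zero given everyone else. Together these force the error to vanish.

\section{Existing Work}\label{sec:existing}

Let $Z_i=(\X_i,A_i,Y_i)$, $i\ge1$, be independent and identically distributed
records of covariates, a discrete treatment and a real outcome. Let
$Z=(\X,A,Y)$ be a further independent copy, representing a future patient, and
write $P(a|\X)$ for the propensity score. A rule $d$ maps covariates to
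treatments, and its value is
\begin{equation}\label{eqn:value}
V(d)=E[u(d,Z)],\qquad\text{where}\quad
u(d,Z)=\frac{Y\,1\{A=d(\X)\}}{P(A|\X)} .
\end{equation}
This weighting formula presupposes that rules recommend only treatments of
positive propensity. Conditioning on $\X$ then gives, as in \cite{jiang2020},
\begin{equation}\label{eqn:one}
E\left[\frac{1\{A=d(\X)\}}{P(A|\X)}\right]=1 .
\end{equation}

The standard approach to leave-one-out estimates for stable procedures is
through the second moment. It goes back to \cite{rogers1978} and
\cite{devroye1979}, and \cite{bousquet2002} developed it for general bounded
losses. \citet[Theorem~2.5]{lei2025} gives a streamlined version for losses
with at least two moments. The shortest form of the calculation that we know is
in \citet[Section~2.3]{zou2026}, where the covariance of two centered scores is
written as the mean of a product of two deletion differences. \cite{amann2023}
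obtain related consistency results under stability in probability. The proof in
\cite{jiang2020} also expands a variance.

In the present setting the scores need not have second moments
(Section~\ref{sec:examples}, Scenario~1). A complete proof along these lines
therefore truncates the scores, bounds the diagonal and off-diagonal terms of
the variance, and removes the truncation by a second passage to the limit. We
replace all of this by the single calculation \eqref{eqn:key} below.

The ingredients of that calculation have precedents. Multiplying a sum by a
test function of itself and then deleting one observation inside the test
function is a basic device of Stein's method \citep{stein1972}, and
\cite{reinert1995} used that method to prove weak laws of large numbers. Rules
fitted with two observations deleted appear in the second-moment proofs,
including that of \cite{jiang2020}. \cite{bousquet2002} use the insensitivity
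of the leave-one-out error to one observation, under the much stronger
condition of uniform stability. Our contribution is to combine these into a
first-moment proof, which we have not seen elsewhere.

\section{Estimating the Value by the Jackknife}\label{sec:jackknife}

\subsection{The Estimator}\label{sec:definition}

Let $\hat d_n$ be the rule that a measurable learning procedure fits to
$Z_1,\dots,Z_n$. Let $\hat d_n^{(-i)}$ be its output when patient $i$ is
omitted, and $\hat d_n^{(-i,-j)}$ its output when patients $i$ and $j$ are
omitted. Put
\[
U_i=u(\hat d_n^{(-i)},Z_i),\qquad
W_i=\frac{1\{A_i=\hat d_n^{(-i)}(\X_i)\}}{P(A_i|\X_i)},
\]
and let $\bar U_n$ and $\bar W_n$ be their averages over $i\le n$. The
jackknife estimator is $\widehat V^{jk}=\bar U_n/\bar W_n$, defined arbitrarily
when $\bar W_n=0$.

Two conventions should be made explicit. First, the target is $V(\hat d_n)$,
the value of the rule actually fitted, so the expectation in \eqref{eqn:value}
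is over the future patient only. \cite{jiang2020} write the target as
$E[Y|A=\hat d_n(\X)]$ and identify this expression with the weighted mean
\eqref{eqn:value} at the end of their proof. Second, the procedure is
symmetric, meaning that it ignores the order of the training set. Their proof
uses this tacitly when it applies stability to the deletion of an arbitrary
patient. Section~\ref{sec:examples} treats the other readings of the target and
extends the theorem to procedures that are not symmetric.

\subsection{Consistency of the Estimator}\label{sec:consistency}

The two assumptions are those of \cite{jiang2020}.

\begin{assumption}\label{assump:stable}
\[E\big[P_{\X}\big(\hat d_n(\X)\ne\hat d_{n-1}(\X)\big)\big]\to0 .\]
\end{assumption}

\begin{assumption}\label{assump:moment}
\[E\left[\frac{Y^2}{P(A|\X)}+\frac1{P(A|\X)}\right]<\infty .\]
\end{assumption}

Assumption~\ref{assump:stable} says that one more training patient rarely
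changes the recommendation for a future patient. It imposes no rate, and the
rules need not converge. Assumption~\ref{assump:moment} allows unbounded
outcomes and arbitrarily small propensities.

The only limit theorem we use is dominated convergence, in its usual form for
convergence in probability: if $\xi_n\pto0$ and $|\xi_n|\le G$ with
$E[G]<\infty$, then $E|\xi_n|\to0$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{assump:stable} and~\ref{assump:moment},
\[
\frac{\sum_{i=1}^n\frac{Y_i1\{A_i=\hat d_n^{(-i)}(\X_i)\}}{P(A_i|\X_i)}}
     {\sum_{i=1}^n\frac{1\{A_i=\hat d_n^{(-i)}(\X_i)\}}{P(A_i|\X_i)}}
-V(\hat d_n)\pto0 .
\]
\end{theorem}

\begin{proof}
Let $F(Z)=|Y|/P(A|\X)$. Its mean $\mu$ is finite by
Assumption~\ref{assump:moment}, and every rule satisfies $|u(d,Z)|\le F(Z)$ and
$|V(d)|\le\mu$. By Assumption~\ref{assump:stable} and dominated convergence,
\[
\epsilon_n:=E\big|u(\hat d_n,Z)-u(\hat d_{n-1},Z)\big|\to0 .
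\]
Symmetry and Jensen's inequality give
$E|V(\hat d_n)-V(\hat d_n^{(-1)})|\le\epsilon_n$.

Consider the error of the numerator, with and without the first patient:
\[
D_n=\frac1n\sum_{i=1}^n u(\hat d_n^{(-i)},Z_i)-V(\hat d_n),\qquad
D_n'=\frac1n\sum_{i=2}^n u(\hat d_n^{(-1,-i)},Z_i)-V(\hat d_n^{(-1)}).
\]
For $i\ge2$, the triple $(\hat d_n^{(-i)},\hat d_n^{(-1,-i)},Z_i)$ is
distributed as $(\hat d_{n-1},\hat d_{n-2},Z)$. Comparing term by term,
\begin{equation}\label{eqn:close}
E|D_n-D_n'|\le\mu/n+\epsilon_{n-1}+\epsilon_n\to0 .
\end{equation}

Since $D_n$ is symmetric in the patients, $E[U_i\tanh D_n]$ is the same for all
$i$. Also, $U_1-V(\hat d_n^{(-1)})$ has mean zero given $Z_2,\dots,Z_n$, and
these records determine $D_n'$. These two facts give the two equalities below,
and the inequalities hold because $\tanh$ is bounded by $1$ and is
$1$-Lipschitz:
\begin{equation}\label{eqn:key}
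\begin{aligned}
E[D_n\tanh D_n]
&=E\big[\{U_1-V(\hat d_n)\}\tanh D_n\big]\\
&\le\epsilon_n+E\big[\{U_1-V(\hat d_n^{(-1)})\}\tanh D_n\big]\\
&=\epsilon_n+E\big[\{U_1-V(\hat d_n^{(-1)})\}(\tanh D_n-\tanh D_n')\big]\\
&\le\epsilon_n+E\big[\{F(Z_1)+\mu\}\min(2,|D_n-D_n'|)\big].
\end{aligned}
\end{equation}
The last line tends to zero by \eqref{eqn:close} and dominated convergence. The
function $t\tanh t$ is nonnegative and strictly increasing in $|t|$, so
Markov's inequality gives $D_n\pto0$.

Now replace $Y$ by $1$ in $u$ and $F$, keeping the same fitted rules. The new
$F$ is integrable by Assumption~\ref{assump:moment}, and every rule now has
value $1$ by \eqref{eqn:one}. The same argument therefore gives
$\bar W_n\pto1$. Since $|V(\hat d_n)|\le\mu$, we conclude that
\[
\frac{\bar U_n}{\bar W_n}-V(\hat d_n)
=\frac{D_n-V(\hat d_n)(\bar W_n-1)}{\bar W_n}\pto0 .\qedhere
\]
\end{proof}

The proof uses Assumption~\ref{assump:moment} only through
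$E[(|Y|+1)/P(A|\X)]<\infty$, so the theorem holds under this weaker condition.

\section{Analytical Examples}\label{sec:examples}

The proof above does not depend on this section. We use four scenarios, each
with treatments $0$ and $1$, to explain the scope of the theorem and the
conventions of Section~\ref{sec:definition}.

\paragraph{Scenario 1: infinite variance.}
Let $X$ be uniform on $(0,1)$, $P(1|X)=X$, $Y=1$ and $\hat d_n\equiv1$. Both
assumptions hold, and the expectation in Assumption~\ref{assump:moment} equals
$4$. However, $E[U_i^2]=E[W_i^2]=E[1/X]=\infty$. A variance calculation
therefore cannot be applied directly to $\bar U_n$ or $\bar W_n$.

\paragraph{Scenario 2: the target as a literal conditional mean.}
If all treatments are assigned with equal probability, then $E[Y|A=d(\X)]$
equals $V(d)$, and Theorem~\ref{thm:main} holds with either expression. For
general propensities the notation has to stand for $V(d)$. Let $X$ be
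Bernoulli$(1/2)$, $Y=X$, $P(1|X)=(1+2X)/4$ and $\hat d_n\equiv1$. Both
assumptions hold and the estimator converges to the value $1/2$, whereas
$E[Y|A=1]=3/4$.

\paragraph{Scenario 3: the target averaged over training sets.}
The proof in \cite{jiang2020} treats its target as a constant, which amounts to
using $E[V(\hat d_n)]$. By Theorem~\ref{thm:main}, the estimator is consistent
for this constant exactly when
\begin{equation}\label{eqn:conc}
V(\hat d_n)-E[V(\hat d_n)]\pto0 .
\end{equation}
The two assumptions do not imply \eqref{eqn:conc}. Let $X$ be standard normal,
let $A$ be an independent fair coin, let $Y=A$, and take the constant rule
$\hat d_n\equiv1\{X_1+\dots+X_n>0\}$. The $n$th patient can change the rule
only if $|X_1+\dots+X_{n-1}|\le|X_n|$, an event whose probability tends to
zero. Both assumptions therefore hold. But $V(\hat d_n)$ is Bernoulli$(1/2)$,
so
\[
\big|\widehat V^{jk}-E[V(\hat d_n)]\big|\pto1/2 .
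\]
This also locates a gap in the original variance calculation. After two
patients are deleted, the product of their scores has mean
$E[V(\hat d_{n-2})^2]$, where that calculation has $(E[V(\hat d_{n-2})])^2$.

The averaged target is correct under the stronger reading of
Assumption~\ref{assump:stable} in which the two rules are fitted to independent
samples, and our theorem covers this case. Fit $\hat d_{n-1}'$ and
$\hat d_n''$ to two fresh independent samples. Neighbors in the list
$\hat d_n,\hat d_{n-1}',\hat d_n'',\hat d_{n-1}$ then disagree at $\X$ with
probability tending to zero. By the union bound,
Assumption~\ref{assump:stable} holds for nested samples. Moreover
\eqref{eqn:conc} holds, because Jensen's inequality and dominated convergence
give
\[
E\big|V(\hat d_n)-E[V(\hat d_n)]\big|
\le E\big[F(Z)1\{\hat d_n(\X)\ne\hat d_n''(\X)\}\big]\to0 .
\]

\paragraph{Scenario 4: procedures that depend on the order of the data.}
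Symmetry can be dropped if stability refers to the deletion of a randomly
chosen patient, as in \citet[Definition~3.1]{amann2023}:
\begin{equation}\label{eqn:avg}
\frac1n\sum_{i=1}^nP\big(\hat d_n(\X)\ne\hat d_n^{(-i)}(\X)\big)\to0 .
\end{equation}
Give each patient an independent uniform label as an extra covariate, and sort
every training set by label before running the procedure. The new procedure is
symmetric in the labeled records, and for it Assumption~\ref{assump:stable} is
exactly \eqref{eqn:avg}. The sorted records, without their labels, are still
independent and identically distributed, and sorting commutes with deletion.
Hence the law of $\widehat V^{jk}-V(\hat d_n)$ is unchanged, and
Theorem~\ref{thm:main} applies.

Without symmetry, stability under deletion of the last patient is not enough.
Use the data of Scenario~3, let $m$ be the index of the largest of
$X_1,\dots,X_n$, and let $\hat d_n$ be the constant rule
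$(A_1+\dots+A_m)\bmod2$. Then $\hat d_n=\hat d_{n-1}$ unless $m=n$, which has
probability $1/n$. The event $\{m>n/2,\ \hat d_n\equiv0\}$ has probability at
least $1/4$. On it, $V(\hat d_n)=0$ and $\hat d_n^{(-i)}\equiv A_i$ for every
$i\le n/2$, so that $\widehat V^{jk}\ge n^{-1}\sum_{i\le n/2}A_i$. This lower
bound tends to $1/4$ in probability, and consistency fails.

\section{Summary}

We have proved that the jackknife estimator of \cite{jiang2020} is consistent
for the value of the fitted rule under their two assumptions, and that first
moments suffice (Section~\ref{sec:consistency}). The proof consists of the
deletion bound \eqref{eqn:close} and the calculation \eqref{eqn:key}, in which
a bounded test function takes the place of both truncation and variance
expansion. Section~\ref{sec:examples} extends the result to order-dependent
procedures and shows that the literal and averaged readings of the target
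require additional conditions.

\begin{thebibliography}{99}

\bibitem[Amann et~al.(2023)]{amann2023}
Amann, N., Leeb, H., and Steinberger, L. (2023).
Uncertainty quantification via cross-validation and its variants under
algorithmic stability. arXiv:2312.14596.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
Bousquet, O. and Elisseeff, A. (2002).
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526.

\bibitem[Devroye and Wagner(1979)]{devroye1979}
Devroye, L. and Wagner, T.~J. (1979).
Distribution-free inequalities for the deleted and holdout error estimates.
\emph{IEEE Transactions on Information Theory}, 25:202--207.

\bibitem[Jiang et~al.(2020)]{jiang2020}
Jiang, X., Nelson, A.~E., Cleveland, R.~J., Beavers, D.~P., Schwartz, T.~A.,
Arbeeva, L., Alvarez, C., Callahan, L.~F., Messier, S., Loeser, R., and
Kosorok, M.~R. (2020).
Technical background for ``A precision medicine approach to develop optimal
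exercise and weight loss treatments for overweight and obese adults with knee
osteoarthritis''. arXiv:2001.09930.

\bibitem[Lei(2025)]{lei2025}
Lei, J. (2025).
A modern theory of cross-validation through the lens of stability.
arXiv:2505.23592.

\bibitem[Qian and Murphy(2011)]{qian2011}
Qian, M. and Murphy, S.~A. (2011).
Performance guarantees for individualized treatment rules.
\emph{Annals of Statistics}, 39:1180--1210.

\bibitem[Reinert(1995)]{reinert1995}
Reinert, G. (1995).
A weak law of large numbers for empirical measures via Stein's method.
\emph{Annals of Probability}, 23:334--354.

\bibitem[Rogers and Wagner(1978)]{rogers1978}
Rogers, W.~H. and Wagner, T.~J. (1978).
A finite sample distribution-free performance bound for local discrimination
rules. \emph{Annals of Statistics}, 6:506--514.

\bibitem[Stein(1972)]{stein1972}
Stein, C. (1972).
A bound for the error in the normal approximation to the distribution of a sum
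of dependent random variables. In \emph{Proceedings of the Sixth Berkeley
Symposium on Mathematical Statistics and Probability}, volume~2, pages
583--602.

\bibitem[Zou et~al.(2026)]{zou2026}
Zou, H., Rahnama~Rad, K., and Maleki, A. (2026).
A stability theory of cross-validation: Bias and variance in high dimensions.
arXiv:2612.22189.

\end{thebibliography}
\end{document}
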